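\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs,algorithm}
\allowdisplaybreaks[3]
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp Thresholds for the Representation Error in\\ Nonlinear Inverse Problems with Generative Priors}
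\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how much the representation error of a generative prior must be amplified when a signal is estimated from $n$ noisy nonlinear measurements. We work in the model of Liu and Han~\cite{liuhan}, where the link function is known and has derivative in $[l,u]$, and the sensing matrix is a Johnson--Lindenstrauss embedding. Their nonlinear least-squares estimator can amplify the representation error by the factor $u/l$. We show that the exact limit is $\Gamma_1=(u+l)/(2\sqrt{ul})$: every larger factor is attainable at the optimal statistical rate, and with a smaller factor no estimator has a vanishing remainder. For Gaussian noise of known variance, a second explicit threshold $\Gamma_2\in(1,\Gamma_1)$ appears. Writing $H$ for the metric entropy of the prior, the minimax remainder has order $(H/n)^{1/2}$ for factors above $\Gamma_1$, order $(H/n)^{1/4}$ between the thresholds, and order $1/\sqrt{\log(n/H)}$ between $1$ and $\Gamma_2$. In addition, we show that both thresholds persist for sensing matrices with i.i.d.\ isotropic sub-Gaussian rows.
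\end{abstract}

\section{Introduction}

Compressed sensing (CS) with generative priors models the unknown signal as being close to the range $\calK$ of a generative model~\cite{bora}. A natural signal rarely belongs to this range. Recovery guarantees therefore contain the {\em representation error} $d(\bx^*):=\min_{\bx\in\calK}\|\bx-\bx^*\|_2$, and they take the form
\begin{equation}\label{eq:form}
\|\hat\bx-\bx^*\|_2\le\Gamma\, d(\bx^*)+\text{remainder}.
\end{equation}
More measurements reduce only the remainder. Once measurements are plentiful, the quality of such a guarantee is decided by the {\em approximation factor} $\Gamma$.

Representation error is one of the reasons given by Liu and Han~\cite{liuhan} for studying the nonlinear model
\begin{equation}\label{eq:model}
y_i=f(\ba_i^T\bx^*)+\eta_i,\quad i=1,2,\ldots,n,
\end{equation}
with a {\em known} link function satisfying $f'\in[l,u]$, where $u\ge l>0$. Another reason is that knowledge of $f$ permits non-Gaussian sensing vectors. For a generative model that is $L$-Lipschitz on a $k$-dimensional ball of radius $r$, their Theorems~2 and~3 state~\eqref{eq:form} for nonlinear least squares and for projected gradient descent. The factor is an unspecified function of $l$ and $u$, and the remainder is roughly $\sqrt{(k\log L)/n}$, which is the optimal statistical rate.

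In this paper, we ask how far the factor can be reduced, and at what cost in the remainder. Without noise, one can invert $f$ and bring $\Gamma$ arbitrarily close to $1$. With noise and a linear link, the same is possible at the optimal rate. We show that noise and nonlinearity together create two barriers, and we locate both exactly.

\subsection{Related Work}

The closest works concern (i) inverse problems with generative priors, and (ii) approximation factors in misspecified models.

{\bf Inverse problems with generative priors:} Bora {\em et al.}~\cite{bora} obtain the factor $6$ for linear Gaussian measurements. Lower bounds on the number of linear measurements are given in~\cite{liuscarlett,kamath}, and we borrow from them the idea of placing a hard finite set in the range of a Lipschitz generator. The assumption $f'\in[l,u]$ is used for sparse signals in~\cite{yang}. For an unknown link and Gaussian sensing vectors, representation error is handled in~\cite{liuliu}, again with an unspecified factor. The works~\cite{chen,abdalla} strengthen nonlinear recovery guarantees in a different direction, by making them uniform over signals. We are not aware of a previous nontrivial lower bound on the factor in the model~\eqref{eq:model}.

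{\bf Approximation factors in misspecified models:} For generalized linear models, Rigollet~\cite{rigollet} obtains leading constant one when error is measured in Kullback--Leibler divergence. Gollakota {\em et al.}~\cite{gollakota} compare the matching loss of a bi-Lipschitz link with the squared loss, and lose $u/l$ in the squared prediction error. On the scale of~\eqref{eq:form}, this corresponds to $\sqrt{u/l}$, which exceeds our first threshold. Optimal factors have been determined in density estimation~\cite{bousquet} and in off-policy evaluation~\cite{amortila}. It is also known that a leading constant larger than one can permit a faster rate~\cite{lecue}. In our problem, the rate changes at two constants that are both strictly larger than one.

Our proofs use several established ideas. The duality between moment matching and polynomial approximation comes from the estimation of nonsmooth functionals~\cite{lepski,cailow}, and logarithmic rates under Gaussian noise are familiar from deconvolution~\cite{carroll}. The use of convex duality to build an estimator with an optimal factor from tests appears in~\cite{bousquet}. The number $\Gamma_1$ is the constant in Kantorovich's inequality, and the one-moment case of our Lemma~\ref{lem:moment} is a form of the mean--variance criterion for almost stochastic dominance in~\cite{muller}. To our knowledge, its two-moment case is new.

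\subsection{Contributions}

Let $H=k\log\frac{Lr}{\delta}$, where $\delta$ is a resolution parameter, and let $\sigma$ be the noise level. The thresholds $\Gamma_1$ and $\Gamma_2$ are given in Definition~\ref{def:thresholds}. We prove the following:
\begin{itemize}
\item Under the assumptions of~\cite{liuhan}, every factor above $\Gamma_1=\frac{u+l}{2\sqrt{ul}}$ is attainable with the remainder stated there. For every factor below $\Gamma_1$, the worst-case remainder of any estimator stays bounded away from zero as $n\to\infty$.

\item For Gaussian noise of known variance, we give matching upper and lower bounds on the remainder, whose order is
\begin{equation}\label{eq:three}
\begin{cases}
\sigma(H/n)^{1/2}, & \Gamma>\Gamma_1,\\
\sigma(H/n)^{1/4}, & \Gamma_2<\Gamma<\Gamma_1,\\
\sigma/\sqrt{\log(en/H)}, & 1<\Gamma<\Gamma_2.
\end{cases}
\end{equation}

\item For i.i.d.\ isotropic sub-Gaussian sensing vectors in sufficiently high dimension, the fourth-root lower bound still holds below $\Gamma_1$. Below $\Gamma_2$, no single polynomial rate is valid for all such designs.
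\end{itemize}

\begin{remark}
Our results are information-theoretic, and our estimator searches over a net of $\calK$. The lower bounds apply to all estimators, including randomized ones and those with outputs outside $\calK$. They are worst-case over the links, generators and sensing matrices allowed in~\cite{liuhan}, and need not hold for a particular choice such as a Gaussian matrix.
\end{remark}

\subsection{Notation}

We write $[N]=\{1,\ldots,N\}$, $t_+=\max\{t,0\}$, and $\|\bv\|_n=\|\bv\|_2/\sqrt n$ for $\bv\in\bbR^n$. The Euclidean ball of radius $r$ in $\bbR^k$ is $B_2^k(r)$. Standard deviation is denoted by $\sd$, mutual information by $I(\cdot\,;\cdot)$, and the standard normal density by $\varphi$. The sub-Gaussian norm is $\|X\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}(\bbE|X|^q)^{1/q}$. The positive constants $c,C$ may change from line to line. They depend only on $l,u,\Gamma$, and on the index $J$ when it is present.

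\section{Preliminaries}

Let $G:B_2^k(r)\to\bbR^p$ be $L$-Lipschitz, with range $\calK$. For $0<\delta\le Lr/3$, set $H=k\log\frac{Lr}\delta\ge1$. By the volume bound, $\calK$ has a $\delta$-net $\calM\subseteq\calK$ with $|\calM|\le(1+2Lr/\delta)^k\le e^{2H}$. We fix such a net.

\begin{definition}
A matrix $\bA\in\bbR^{n\times p}$ is a Johnson--Lindenstrauss embedding (JLE) of a finite set $E$ with distortion $\epsilon$ if $(1-\epsilon)\|\bx\|_2^2\le\|\bA\bx\|_n^2\le(1+\epsilon)\|\bx\|_2^2$ for all $\bx\in E$.
\end{definition}

\begin{definition}\label{def:thresholds}
Let $\kappa=u/l$, and set
\begin{equation}\label{eq:rho}
\rho_1=\frac{\kappa-1}{2\sqrt\kappa},\qquad
\rho_2=(\kappa-1)\max_{0<t<1}\frac{t(1-t^2)}{1-t^2+2\kappa t^2}.
\end{equation}
For $j\in\{1,2\}$, we define $\Gamma_j=\sqrt{1+\rho_j^2}$ and $\gamma_j=\rho_j/\Gamma_j$.
\end{definition}

Thus $1-\gamma_j^2=\Gamma_j^{-2}$, $\Gamma_1=\frac{\kappa+1}{2\sqrt\kappa}$ and $\gamma_1=\frac{\kappa-1}{\kappa+1}$. The maximum in~\eqref{eq:rho} is attained at $t^2=1/(\kappa+1+\sqrt{\kappa^2+4\kappa})$. Evaluating at $t^2=1/(2\kappa+1)$, and applying the AM--GM inequality to the denominator, we obtain respectively the two bounds
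\begin{equation}\label{eq:rho2}
\frac{\kappa-1}{\sqrt{8\kappa+4}}\le\rho_2\le\frac{\kappa-1}{\sqrt{8\kappa}}.
\end{equation}
In particular, $1<\Gamma_2<\Gamma_1$ whenever $l<u$.

\section{Upper Bounds for Known Nonlinearity}\label{sec:upper}

In this section, we construct estimators attaining~\eqref{eq:three}. Following~\cite{liuhan}, we assume:
\begin{itemize}
\item The signal $\bx^*\in\bbR^p$ is fixed and arbitrary.
\item The link $f$ is known, and its difference quotients lie in $[l,u]$. Differentiability is not needed.
\item The matrix $\bA$, with rows $\ba_i^T$, is a JLE of $\{\bx-\bx':\bx,\bx'\in\calM\cup\{\bx^*\}\}$ with distortion $\epsilon$. For independent isotropic rows of bounded sub-Gaussian norm, this holds with high probability when $n=\Omega(H/\epsilon^2)$. We condition on $\bA$.
\item The noise terms in~\eqref{eq:model} are independent of each other and of $\bA$, with $\bbE\eta_i=0$ and $\|\eta_i\|_{\psi_2}\le\sigma$.
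\item We observe an adversarially corrupted vector $\tilde\by$ with $\|\tilde\by-\by\|_n\le\tau$.
\end{itemize}

Squared distances to $\bA\bx^*$ involve $f^{-1}$, and applying $f^{-1}$ to noisy data creates bias. We therefore replace these distances by polynomials in $f(\ba_i^T\bx^*)$, using the following lemma.

\begin{lemma}\label{lem:poly}
Let $j\in\{1,2\}$, and let $\alpha,\beta\in(0,1)$ satisfy $(1-\alpha)(1-\beta)\ge\gamma_j^2$. For $N\ge2$ and $t_1,\ldots,t_N\in\bbR$, set $m=\frac1N\sum_ht_h$ and $D^2=\frac1N\sum_h(t_h-m)^2$. There are polynomials $P_1,\ldots,P_N$ of degree at most $j$ with $\sum_hP_h=0$ and
\begin{equation}\label{eq:poly}
P_h\big(f(t)-f(m)\big)\ge\alpha(t-m)^2+\beta D^2-(t-t_h)^2\quad\text{for all }t\in\bbR,\ h\in[N].
\end{equation}
The linear and quadratic coefficients of $P_h$ are at most $4ND/l$ and $2N/l^2$ in absolute value.
\end{lemma}

For a tuple $\bX=(\bx_1,\ldots,\bx_N)\in\calM^N$ and each $i\in[n]$, apply the lemma with $t_h=\ba_i^T\bx_h$. Denote the resulting objects by $m_i$, $D_i$ and $P_{ih}$, and let $q_{ih}$ be the quadratic coefficient of $P_{ih}$. The $h$-th member of the tuple receives the score
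\begin{equation}\label{eq:score}
S_h(\bX)=\frac1n\sum_{i=1}^n\Big(P_{ih}\big(\tilde y_i-f(m_i)\big)-q_{ih}\,\bbE\eta_i^2\Big).
\end{equation}
The $N$ scores sum to zero. When $j=1$, the noise variances are not needed. For $\bx\in\calM$ and a distribution $\pi$ on $\calM$, let
\begin{equation}
S(\bx,\pi)=\frac1N\sum_{h=1}^N\bbE\, S_h(\bX^{h,\bx}),
\end{equation}
where $\bX^{h,\bx}$ has $\bx$ in position $h$ and independent draws from $\pi$ elsewhere, and the expectation is over these draws only. Algorithm~\ref{alg} finds a distribution against which no candidate has a positive score.

\begin{algorithm}[t]
\caption{The equilibrium estimator of degree $j$}\label{alg}
{\bf Input}: $\bA$, $\tilde\by$, $f$, $\calM$, parameters $N,\alpha,\beta$, and the noise variances if $j=2$\\
{\bf Procedure}: Find a distribution $\pi$ on $\calM$ with $S(\bx,\pi)\le0$ for all $\bx\in\calM$; return $\hat\bx=\sum_{\bx\in\calM}\pi(\bx)\,\bx$
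\end{algorithm}

The proofs of Lemma~\ref{lem:poly}, of the existence of $\pi$, and of the following theorem are given in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Fix $\Gamma>1$. Suppose that $H\le n$ and that $\epsilon$ is sufficiently small in terms of $l,u,\Gamma$. In each case below, there is an estimator such that, with probability at least $1-e^{-H}$,
\begin{equation}
\|\hat\bx-\bx^*\|_2\le\Gamma\,d(\bx^*)+C(R+\delta).
\end{equation}
\begin{enumerate}
\item[(a)] If $\Gamma>\Gamma_1$, then $R=\sigma\sqrt{H/n}+\tau$.
\item[(b)] If $\Gamma>\Gamma_2$, $\tau=0$, and the noise variances are known, then $R=\sigma(H/n)^{1/4}$.
\item[(c)] If $\tau=0$ and $\eta_i\sim\calN(0,\sigma^2)$ with $\sigma$ known, then $R=\sigma/\sqrt{\log(en/H)}$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) use Algorithm~\ref{alg} with $j=1$ and $j=2$. Part (c) first deconvolves the observations and then applies part (a) with a linear link.

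\begin{remark}\label{rem:range}
The output $\hat\bx$ need not belong to $\calK$. If this is required, one can return a random draw from $\pi$. With suitable $\alpha$ and $\beta$, its root mean square error over the draw satisfies the bound in part (a) for every $\Gamma>\sqrt{(\kappa+1)/2}$; see Appendix~\ref{app:upper}.
\end{remark}

\section{Lower Bounds for Known Nonlinearity}\label{sec:lower}

In this section, we show that the thresholds and rates of Theorem~\ref{thm:upper} cannot be improved. We use the following conventions:
\begin{itemize}
\item We fix $0<l<u$ and $\Gamma\ge1$, and take $\sigma>0$ and $\tau=0$.
\item An {\em instance} consists of a smooth link with $f'\in[l,u]$, an $L$-Lipschitz generator on $B_2^k(r)$, and a distribution of $\bA$. We require that $\bA$ be a JLE of any fixed finite set $E$, with any distortion $\epsilon\in(0,1)$, with probability at least $1-2|E|e^{-c\epsilon^2n}$. We also require that its spectral norm be at most $C\sqrt p$ with probability at least $1-2e^{-cn}$. These conditions imply the assumptions on $\bA$ in~\cite{liuhan}.
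\item An {\em estimator} is a possibly randomized function of $(\bA,\by)$. It may depend on the instance and on $\sigma$.
\item An index $J$ is {\em admissible} if $J=0$, or $J=1$ and $\Gamma<\Gamma_1$, or $J\in\{2,3,\ldots,\infty\}$ and $\Gamma<\Gamma_2$. For $t\in(0,1]$, we set $\Psi_J(t)=t^{1/(2J+2)}$ when $J<\infty$, and $\Psi_\infty(t)=1/\sqrt{\log(e/t)}$.
\item We assume $p\ge n$ and $H_0\le H\le n/2$, where $H_0$ is a sufficiently large constant depending only on $l,u,\Gamma,J$.
\end{itemize}

The following theorem is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $J$ be admissible, and let $\eta_i\sim\calN(0,\sigma^2)$. There is an instance such that for every estimator, some $\bx^*$ satisfies, with probability at least $1/2$,
\begin{equation}\label{eq:lower}
\|\hat\bx-\bx^*\|_2\ge\Gamma\,d(\bx^*)+c\min\big\{\delta,\ \sigma\Psi_J(H/n)\big\}.
\end{equation}
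\end{theorem}

The resolution $\delta$ is free in both theorems. Choosing it so that $\delta=\sigma\Psi_J(H/n)$, the cases $J=0,1,\infty$ match the three parts of Theorem~\ref{thm:upper}. For example, when $k,L,r,\sigma$ are fixed and $n\to\infty$, the three remainders have orders
\[
\sigma\Big(\frac{k\log n}{n}\Big)^{1/2},\qquad \sigma\Big(\frac{k\log n}{n}\Big)^{1/4},\qquad \frac{\sigma}{\sqrt{\log n}}.
\]
The case $J=0$ is the familiar statistical lower bound ({\em cf.}~\cite{liuscarlett}), and is included for completeness.

The hard signals are built from two distributions whose images under $f$ share $J$ moments. Matching one moment leads to $\Gamma_1$, and matching two leads to $\Gamma_2$. There is no third threshold, because all further moments can be matched by adding a small mass far from the origin, at negligible cost in squared distance.

The link in Theorem~\ref{thm:lower} is a fixed function rescaled according to $n$. Our next result uses a link that does not depend on $n$. It concerns the noise model of~\cite{liuhan}, in which only a bound on the sub-Gaussian norm is available. The proof is given in Appendix~\ref{app:noise}.

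\begin{theorem}\label{thm:noise}
Let $\Gamma<\Gamma_1$. There is an instance such that for every estimator, there are a signal $\bx^*$ and independent zero-mean noise terms with $\|\eta_i\|_{\psi_2}\le\sigma$ for which, with probability at least $1/2$,
\begin{equation}
\|\hat\bx-\bx^*\|_2\ge\Gamma\,d(\bx^*)+c\min\{\delta,\sigma\}.
\end{equation}
If $\Gamma<\Gamma_2$, this holds even when the $\eta_i$ have a common variance known to the estimator.
\end{theorem}

Here $\delta$ can be held fixed as $n\to\infty$. Hence, in the setting of~\cite{liuhan}, $\Gamma_1$ separates the optimal rate from a remainder that does not vanish. The theorem also shows that parts (b) and (c) of Theorem~\ref{thm:upper} fail without additional knowledge of the noise.

The matrices used so far act as the identity, up to scaling, on a subspace containing the signal. The following theorem removes this feature, at the price of a large ambient dimension. The proof is given in Appendix~\ref{app:iid}.

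\begin{theorem}\label{thm:iid}
Let $1\le J<\infty$ be admissible, and suppose that $\log p\ge2n\Psi_J(H/n)^2$. Then Theorem~\ref{thm:lower} holds with a matrix whose rows are i.i.d.\ and isotropic, and satisfy $\|\ba_i^T\bx\|_{\psi_2}\le C\|\bx\|_2$ for all $\bx\in\bbR^p$.
\end{theorem}

\section{Examples}\label{sec:examples}

We first show that nonlinear least squares, which minimizes $\|\tilde\by-f(\bA\bx)\|_2$ over $\calK$, has factor at least $\kappa$. Take $p=n\ge2$, $\bA=\sqrt n\,\mathbf I_n$, $f(t)=\max\{lt,ut\}$, $\bx^*=\mathbf 0$, and no noise. Let $\mathbf 1$ be the all-ones vector, let $\bv\perp\mathbf 1$ satisfy $\|\bv\|_n=1$, and set
\[
G(z)=n^{-1/2}f^{-1}(\mathbf 1\cos z+\bv\sin z),\quad |z|\le\pi.
\]
The loss is constant on $\calK$, so $G(\pi)$ is a minimizer. Its error is $1/l$, whereas $d(\bx^*)\le\|G(0)\|_2=1/u$. Smoothing the corner of $f$ changes this ratio arbitrarily little.

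In comparison, $\Gamma_1\sim\sqrt{\kappa/4}$ and $\Gamma_2\sim\sqrt{\kappa/8}$ as $\kappa\to\infty$. Table~\ref{tab} evaluates the formulas, with the first row corresponding to the link used in the experiments of~\cite{liuhan}.

\begin{table}[h]
\centering
\caption{Approximation factors, rounded to three decimals.}\label{tab}
\begin{tabular}{ccccc}
\toprule
$\kappa$ & $\Gamma_2$ & $\Gamma_1$ & Output in $\calK$ (Remark~\ref{rem:range}) & Least squares (at least)\\
\midrule
$5/3$ & 1.013 & 1.033 & 1.155 & 1.667\\
$10$ & 1.402 & 1.739 & 2.345 & 10\\
$100$ & 3.632 & 5.050 & 7.106 & 100\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We have determined the trade-off between the approximation factor and the statistical rate for nonlinear inverse problems with generative priors and a known monotone link. The factor in the guarantees of~\cite{liuhan} can be reduced to any number above $(u+l)/(2\sqrt{ul})$, and to no number below it. Gaussian noise permits smaller factors, first at a fourth-root rate and then at a logarithmic rate. We have not determined the rates at $\Gamma\in\{1,\Gamma_2,\Gamma_1\}$, nor whether our upper bounds can be attained with few projections onto $\calK$.

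\appendices

\section{Proof of Theorem~\ref{thm:upper} (Upper Bounds)}\label{app:upper}

We begin with the scalar inequality that determines the two thresholds.

\subsection{Auxiliary Results for Theorem~\ref{thm:upper}}

\begin{lemma}\label{lem:moment}
Let $g:\bbR\to\bbR$ have difference quotients in $[1,\kappa]$. Let $Z_0,Z_1$ be finitely supported random variables whose first $j\in\{1,2\}$ moments agree. Then
\begin{equation}\label{eq:moment}
|\bbE g(Z_1)-\bbE g(Z_0)|\le\rho_j\big(\sd g(Z_1)+\sd g(Z_0)\big).
\end{equation}
For each $j$, equality holds for some $g,Z_0,Z_1$ with $\sd g(Z_1)>0$. In this example, $Z_0$ is constant if $j=1$, and $\sd g(Z_0)=\sd g(Z_1)$ if $j=2$.
\end{lemma}

\begin{proof}
{\em The case $j=1$.} By translation, assume that $\bbE Z_0=\bbE Z_1=0$ and $g(0)=0$. Since $z/g(z)\in[1/\kappa,1]$ for $z\ne0$, we have $|g(z)-\frac{2\kappa}{\kappa+1}z|\le\gamma_1|g(z)|$. Thus each $Z\in\{Z_0,Z_1\}$ satisfies $(\bbE g(Z))^2\le\gamma_1^2\,\bbE g(Z)^2$, which is equivalent to $|\bbE g(Z)|\le\rho_1\sd g(Z)$. This gives~\eqref{eq:moment}. For equality, take $g(z)=\max\{z,\kappa z\}$, $Z_0=0$, and $Z_1\in\{-1,1/\kappa\}$ with mean zero.

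{\em The case $j=2$.} Fix a finite set containing both supports. The pairs of laws on this set with equal first two moments form a polytope, defined by nonnegativity and four linear equations. The standard deviation is concave in the law, so the left side of~\eqref{eq:moment} minus the right side is convex on this polytope. It suffices to check the vertices, where the two laws have at most four atoms in total.

If the common variance is zero, the laws coincide. Otherwise, each has exactly two atoms. Replacing $g$ by $g(z_0+\lambda\,\cdot)/\lambda$, we may assume mean zero and variance one. Then $Z_1\in\{-1/a,a\}$ and $Z_0\in\{-b,1/b\}$ for some $a,b>0$, with
\[
\bbP(Z_1=a)=\frac1{1+a^2},\qquad \bbP(Z_0=-b)=\frac1{1+b^2}.
\]
The laws coincide if $ab=1$. Exchanging them if necessary, we assume $ab<1$, so that $-1/a<-b<a<1/b$. Let $s_1,s_2,s_3\in[1,\kappa]$ be the difference quotients of $g$ over these three consecutive intervals, and set
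\[
w_1=\frac{1-ab}{1+a^2},\qquad w_0=\frac{1-ab}{1+b^2}.
\]
Direct calculation gives
\begin{align}
\Delta&:=\bbE g(Z_1)-\bbE g(Z_0)=(s_2-s_1)aw_1+(s_2-s_3)bw_0,\\
\sd g(Z_1)&=w_1s_1+(1-w_1)s_2,\qquad \sd g(Z_0)=w_0s_3+(1-w_0)s_2.
\end{align}
Let $\Sigma$ be the sum of the two standard deviations. Since $|\Delta|-\rho_2\Sigma$ is convex in $(s_1,s_2,s_3)$, we may assume that each $s_i\in\{1,\kappa\}$. If all three are equal, then $\Delta=0$. Two cases remain.
\begin{itemize}
\item Suppose that $s_1\ne s_3$. By symmetry, assume $s_2=s_3$. Since $a^2w_1\le1-w_1$, we have $|\Delta|\le(\kappa-1)\sqrt{w_1(1-w_1)}$. Moreover,
\[
\Sigma=(\kappa+1)w_1+2s_2(1-w_1)\ge\sqrt{8(\kappa+1)w_1(1-w_1)}.
\]
By~\eqref{eq:rho2}, $|\Delta|\le\rho_2\Sigma$.

\item Suppose that $s_1=s_3\ne s_2$, and let $w=(w_0+w_1)/2\in(0,1)$. We have $aw_1=(1-w_1)\frac{1-ab}{a+b}$ and $bw_0=(1-w_0)\frac{1-ab}{a+b}$, so $|\Delta|=2(\kappa-1)(1-w)\frac{1-ab}{a+b}$. In addition,
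\[
w^2\ge w_0w_1=\frac{(1-ab)^2}{(1-ab)^2+(a+b)^2},\quad\text{so that}\quad\frac{1-ab}{a+b}\le\frac w{\sqrt{1-w^2}}.
\]
Writing $w=\frac{1-t^2}{1+t^2}$ with $t\in(0,1)$, and using $\Sigma=2(ws_1+(1-w)s_2)$, we obtain
\begin{equation}\label{eq:ratio}
\frac{|\Delta|}\Sigma\le\frac{(\kappa-1)\,t(1-t^2)}{(1-t^2)s_1+2t^2s_2}.
\end{equation}
For $(s_1,s_2)=(1,\kappa)$, this is at most $\rho_2$ by definition. For $(s_1,s_2)=(\kappa,1)$ and $t^2\le1/3$, the denominator is at least $1-t^2+2\kappa t^2$, and the same bound holds. For $(s_1,s_2)=(\kappa,1)$ and $t^2>1/3$, the AM--GM inequality bounds the right side by $(\kappa-1)\sqrt{(1-t^2)/(8\kappa)}\le(\kappa-1)/\sqrt{12\kappa}$, which is at most $\rho_2$ by~\eqref{eq:rho2}.
\end{itemize}
Finally, let $t$ be the maximizer in~\eqref{eq:rho}. Take $a=b=t$, and let $g$ have slope $\kappa$ on $[-t,t]$ and slope $1$ elsewhere. Then~\eqref{eq:ratio} is an equality, and the two standard deviations agree.
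\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Let $\psi_h(t)$ denote the right side of~\eqref{eq:poly}. It is bounded above because $\alpha<1$. Write $z=f(t)-f(m)$ and $\bv(t)=(z,\ldots,z^j)\in\bbR^j$.

Let $T_1,\ldots,T_N$ be finitely supported, with $\bbE\bv(T_h)$ the same for all $h$. By Lemma~\ref{lem:moment} with $g=uf^{-1}$, the intervals with centers $\bbE T_h$ and radii $\rho_j\sd T_h$ intersect pairwise. They therefore have a common point $t_0$. Let $U$ be uniform on $[N]$ and independent of the $T_h$, and set $T=T_U$. Then
\[
\Var\bbE[T|U]\le\bbE\big(\bbE[T|U]-t_0\big)^2\le\rho_j^2\,\bbE\Var(T|U).
\]
By the law of total variance, $\Var\bbE[T|U]\le\gamma_j^2\Var T\le\gamma_j^2V^2$, where $V^2=\bbE(T-m)^2$. Since $t_U-m$ has mean zero, the Cauchy--Schwarz inequality gives $\bbE(T-m)(t_U-m)\le\gamma_jVD$. Hence
\begin{equation}\label{eq:primal}
\frac1N\sum_h\bbE\psi_h(T_h)\le-(1-\alpha)V^2-(1-\beta)D^2+2\gamma_jVD\le0.
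\end{equation}

For $\bw_1,\ldots,\bw_{N-1}\in\bbR^j$, let $\Phi(\bw_1,\ldots,\bw_{N-1})$ be the supremum of $\sum_h\bbE\psi_h(T_h)$ over finitely supported laws with $\bbE\bv(T_h)-\bbE\bv(T_N)=\bw_h$ for $h<N$. These constraints are always feasible, since $f$ maps onto $\bbR$ and $f(T_N)$ may have arbitrarily large variance. Thus $\Phi$ is finite everywhere. It is concave, and $\Phi(\mathbf 0)\le0$ by~\eqref{eq:primal}.

Let $(\bc_1,\ldots,\bc_{N-1})$ be a supergradient of $\Phi$ at zero, and set $\bc_N=-\sum_{h<N}\bc_h$. Applying the supergradient inequality to point masses gives
\[
\sum_hb_h\le0,\quad\text{where}\quad b_h:=\sup_t\big(\psi_h(t)-\langle\bc_h,\bv(t)\rangle\big).
\]
Increase $b_1$ until the sum is zero, and set $P_h(z)=b_h+\langle\bc_h,(z,\ldots,z^j)\rangle$. These polynomials sum to zero and satisfy~\eqref{eq:poly}.

By~\eqref{eq:poly}, $P_h(z)\ge-2z^2/l^2-2(t_h-m)^2$ for all $z\in\bbR$. Since $P_h=-\sum_{h'\ne h}P_{h'}$, it follows that $|P_h(z)|\le2N(z^2/l^2+D^2)$. Letting $z\to\infty$ bounds the quadratic coefficient. The linear coefficient equals $(P_h(z)-P_h(-z))/(2z)$, and optimizing over $z>0$ bounds it by $4ND/l$.
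\end{proof}

The next lemma is Nash's argument for symmetric games~\cite{nash}.

\begin{lemma}
The distribution $\pi$ in Algorithm~\ref{alg} exists.
\end{lemma}
\begin{proof}
Since the scores sum to zero, $\sum_\bx\pi(\bx)S(\bx,\pi)=0$ for every $\pi$. Let $\lambda(\pi)=\sum_\bx S(\bx,\pi)_+$. By Brouwer's theorem, the continuous map $\pi\mapsto(\pi+S(\cdot,\pi)_+)/(1+\lambda(\pi))$ has a fixed point, at which $S(\cdot,\pi)_+=\lambda(\pi)\pi$. If $\lambda(\pi)>0$, then $S(\cdot,\pi)$ is positive on the support of $\pi$, contradicting the first identity.
\end{proof}

We also use the Hoeffding and Bernstein inequalities.

\begin{lemma}[{\cite[Propositions~5.10 and~5.16]{vershynin}}]\label{lem:conc}
For the noise of Section~\ref{sec:upper}, fixed $\bw\in\bbR^n$ and $t\ge1$, each of the following holds with probability at least $1-e^{-t}$:
\[
\Big|\sum_iw_i\eta_i\Big|\le C\sigma\sqrt t\,\|\bw\|_2,\qquad
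\Big|\sum_iw_i(\eta_i^2-\bbE\eta_i^2)\Big|\le C\sigma^2(\sqrt{nt}+t)\|\bw\|_\infty.
\]
\end{lemma}

Finally, write $\hat F(\xi)=\int e^{\mathrm i\xi z}F(z)\,dz$. The Cauchy--Schwarz inequality and Plancherel's theorem give
\begin{equation}\label{eq:L1}
\|F\|_{L^1}\le\|\hat F\|_{L^2}+\|(\hat F)'\|_{L^2}.
\end{equation}
We fix a real even Schwartz function $\vartheta$ whose transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$, and we set $\vartheta_\omega(z)=\omega\vartheta(\omega z)$.

\subsection{Proof of Theorem~\ref{thm:upper}}

{\em Parts (a) and (b).} Take $j=1$ and $j=2$ respectively, with $\beta=4\epsilon$ and $\alpha=1-\epsilon-\gamma_j^2/(1-\beta)$. For small $\epsilon$, these satisfy the conditions of Lemma~\ref{lem:poly}, and $\alpha>2\epsilon$. As $\epsilon\to0$, we have $\alpha\to\Gamma_j^{-2}$. We can thus fix $\epsilon$ and $N$, depending only on $l,u,\Gamma$, such that
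\begin{equation}\label{eq:choice}
\frac N{N-1}\left(\sqrt{\frac{1+\epsilon}{\alpha-2\epsilon}}+\frac1N\right)\le\Gamma.
\end{equation}

Fix a tuple $\bX$ with average $\bar\bx$, and a position $h$. Define
\[
V=\|\bA(\bx^*-\bar\bx)\|_n,\qquad D^2=\frac1n\sum_iD_i^2=\frac1N\sum_{h'}\|\bA(\bx_{h'}-\bar\bx)\|_n^2.
\]
Let $z_i=f(\ba_i^T\bx^*)-f(m_i)$ and $w_i=P_{ih}'(z_i)$. The coefficient bounds in Lemma~\ref{lem:poly} give $\|\bw\|_n\le C(V+D)$ and $|q_{ih}|\le C$. Since $q_{ih}=0$ in part (a) and $\tilde\by=\by$ in part (b), we have in both cases
\begin{equation}\label{eq:expand}
S_h(\bX)=\frac1n\sum_iP_{ih}(z_i)+\frac1n\sum_iw_i(\eta_i+\tilde y_i-y_i)+\frac1n\sum_iq_{ih}(\eta_i^2-\bbE\eta_i^2).
\end{equation}
Apply Lemma~\ref{lem:conc} with $t=(2N+1)H+\log(2N)\le CH$, and take a union bound over the at most $Ne^{2NH}$ pairs $(\bX,h)$. With probability at least $1-e^{-H}$, the terms of~\eqref{eq:expand} are bounded as follows for all pairs:
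\begin{itemize}
\item The first term is at least $\alpha V^2+\beta D^2-\|\bA(\bx_h-\bx^*)\|_n^2$, by~\eqref{eq:poly}.
\item The second term has absolute value at most $C(V+D)(\sigma\sqrt{H/n}+\tau)\le\epsilon(V^2+D^2)+CR^2$. Here the corruption is handled by the Cauchy--Schwarz inequality.
\item The third term vanishes in part (a). In part (b), its absolute value is at most $C\sigma^2\sqrt{H/n}=CR^2$.
\end{itemize}

Next, let $V_0=\|\bx^*-\bar\bx\|_2$ and $D_0^2=\frac1N\sum_{h'}\|\bx_{h'}-\bar\bx\|_2^2$. We have
\[
V_0^2+D_0^2=\frac1N\sum_{h'}\|\bx_{h'}-\bx^*\|_2^2,\qquad D_0^2=\frac1{2N^2}\sum_{h',h''}\|\bx_{h'}-\bx_{h''}\|_2^2,
\]
and the analogous identities hold for $V$ and $D$. The JLE therefore gives $D^2\ge(1-\epsilon)D_0^2$ and $V^2\ge(1-\epsilon)V_0^2-2\epsilon D_0^2$. Combining the bounds, we obtain
\begin{equation}\label{eq:key}
S_h(\bX)\ge(\alpha-2\epsilon)V_0^2+(\beta-4\epsilon)D_0^2-(1+\epsilon)\|\bx_h-\bx^*\|_2^2-CR^2.
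\end{equation}

Choose $\bx^\circ\in\calM$ with $d_0:=\|\bx^\circ-\bx^*\|_2\le d(\bx^*)+\delta$. Average~\eqref{eq:key} over $h$ and $\bX=\bX^{h,\bx^\circ}$. Since $S(\bx^\circ,\pi)\le0$,
\begin{equation}\label{eq:avg}
(\alpha-2\epsilon)\,\bbE V_0^2+(\beta-4\epsilon)\,\bbE D_0^2\le(1+\epsilon)d_0^2+CR^2.
\end{equation}
The mean of $\bar\bx$ is $\frac{N-1}N\hat\bx+\frac1N\bx^\circ$, so Jensen's inequality gives $(\bbE V_0^2)^{1/2}\ge\frac{N-1}N\|\hat\bx-\bx^*\|_2-\frac{d_0}N$. By~\eqref{eq:choice} and~\eqref{eq:avg}, $\|\hat\bx-\bx^*\|_2\le\Gamma d_0+CR$, as required.

For Remark~\ref{rem:range}, take $j=1$ and $\alpha=\beta=1-\gamma_1-\epsilon$ instead. Inequality~\eqref{eq:avg} still holds, and $\bbE(V_0^2+D_0^2)\ge\frac{N-1}N\bbE_{\bx\sim\pi}\|\bx-\bx^*\|_2^2$. As $\epsilon\to0$ and $N\to\infty$, the resulting factor tends to $(1-\gamma_1)^{-1/2}=\sqrt{(\kappa+1)/2}$.

{\em Part (c).} Let $\omega^2=\frac1{12}\log(en/H)\ge\frac1{12}$. Define the real function $\Lambda$ by $\hat\Lambda(\xi)=\hat\vartheta(\xi/\omega)e^{\xi^2/2}$. Then $\Lambda*\varphi=\vartheta_\omega$, and~\eqref{eq:L1} gives $\|\Lambda\|_{L^1}\le Ce^{3\omega^2}\le C(n/H)^{1/4}$. Transform the observations to
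\[
y_i'=\int f^{-1}(y_i-\sigma z)\Lambda(z)\,dz.
\]
We have $\bbE y_i'=\int f^{-1}\big(f(\ba_i^T\bx^*)-\sigma z\big)\vartheta_\omega(z)\,dz$. Since $f^{-1}$ is $\frac1l$-Lipschitz and $\int\vartheta_\omega=1$, this differs from $\ba_i^T\bx^*$ by at most $C\sigma/\omega$.

Moreover, $y_i'$ is a $C(n/H)^{1/4}$-Lipschitz function of $\eta_i$. By Gaussian concentration, the independent variables $y_i'-\bbE y_i'$ have sub-Gaussian norm at most $C\sigma(n/H)^{1/4}$. The vector $\by'$ thus follows our model with the identity link, this noise level, and corruption $C\sigma/\omega$. For the identity link the first threshold is $1$, so part (a) applies with our $\Gamma$. Its term $R$ is at most $C\sigma(H/n)^{1/4}+C\sigma/\omega\le C\sigma/\sqrt{\log(en/H)}$. \qed

\section{Proof of Theorem~\ref{thm:lower} (Lower Bounds for Gaussian Noise)}\label{app:lower}

We first construct a scalar problem in which a hidden label strongly affects the signal but barely affects the observation.

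\subsection{Auxiliary Results for Theorem~\ref{thm:lower}}

\begin{lemma}\label{lem:pair}
Let $J$ be admissible. There are a smooth function $g$ with $g'\in[1/u,1/l]$, a random label $B\in\{0,1\}$, and a random variable $Z$ with $\bbE Z=0$ and $\bbE Z^4<\infty$, such that $T=g(Z)$ satisfies
\begin{equation}
\bbE T=0,\qquad\bbE T^2=1,\qquad v:=\bbE\Var(T|B)<\Gamma^{-2}.
\end{equation}
Let $\mu_0,\mu_1$ be the laws of $Z$ given $B=0,1$. If $J<\infty$, they have bounded support and the same first $J$ moments. If $J=\infty$, their characteristic functions agree near zero.
\end{lemma}

\begin{proof}
The ratio $\Var T/\bbE\Var(T|B)$ is invariant under affine changes of $T$, and the conditions on $\mu_0,\mu_1$ are invariant under affine changes of $Z$. It thus suffices to make this ratio exceed $\Gamma^2$ using slopes in $[1,\kappa]$. Smoothness then follows by convolving $g$ with a narrow nonnegative mollifier, which changes it uniformly little and preserves the slope bounds.

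For $J=0$, take $T=Z=B$ with $B$ uniform, so that $v=0$. For $J=1$, take $Z=Z_B$ from the equality case of Lemma~\ref{lem:moment} with $j=1$, and let $\bbP(B=1)=q$. The ratio is $1+(1-q)\rho_1^2$, which exceeds $\Gamma^2$ for small $q>0$.

For $J\ge2$, start from the equality case with $j=2$ and $B$ uniform, where the ratio is $\Gamma_2^2>\Gamma^2$. The finitely supported signed measure $\nu=\mu_1-\mu_0$ annihilates quadratics. If $J=\infty$, let $\theta=\vartheta$. Otherwise, let $\theta$ be smooth and compactly supported, with integral one and vanishing moments of orders $1,\ldots,J$; a suitable polynomial times a bump function has these properties. For $\omega\in(0,1]$, set
\[
w(z)=\int\omega\,\theta\big(\omega(z-x)\big)\,\nu(dx).
\]
In the Taylor expansion of the integrand in $x$, the terms of degree at most two integrate to zero. Hence $|w(z)|\le C\omega^4(1+\omega|z|)^{-6}$, which gives
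\begin{equation}\label{eq:cheap}
\int(1+z^2)|w(z)|\,dz\le C\omega,\qquad\int z^4|w(z)|\,dz<\infty.
\end{equation}
Since $\int w=0$, the positive and negative parts $w_+$ and $w_-$ have the same integral $a$. Replace $\mu_0$ and $\mu_1$ by the probability measures
\[
\frac{\mu_0+w_+\,dz}{1+a}\quad\text{and}\quad\frac{\mu_1+w_-\,dz}{1+a}.
\]
Their difference is proportional to $\nu-w\,dz$, whose Fourier transform is $\hat\nu(\xi)(1-\hat\theta(\xi/\omega))$. This is $O(|\xi|^{J+1})$ at zero when $J<\infty$, and vanishes on $[-\omega,\omega]$ when $J=\infty$. By~\eqref{eq:cheap}, the conditional first and second moments of $T$ change by $O(\omega)$. The ratio therefore still exceeds $\Gamma^2$ for a sufficiently small fixed $\omega$.
\end{proof}

We fix these objects, which depend only on $l,u,\Gamma,J$. Let $\calI(\lambda)=I(B;\lambda Z+\zeta)$, where $\zeta\sim\calN(0,1)$ is independent of $(B,Z)$.

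\begin{lemma}\label{lem:info}
For every $\epsilon'>0$, there is $c_0\in(0,1)$ such that $\calI(\lambda)\le\epsilon't$ whenever $t\in(0,1]$ and $0<\lambda\le c_0\Psi_J(t)$.
\end{lemma}

\begin{proof}
Let $p_0,p_1$ be the densities of $\lambda Z+\zeta$ given $B=0,1$. Set $q=\bbP(B=1)$, $\bar p=qp_1+(1-q)p_0$ and $\nu=\mu_1-\mu_0$. Bounding the Kullback--Leibler divergence by the $\chi^2$-divergence gives
\begin{equation}\label{eq:chi}
\calI(\lambda)\le q(1-q)\int\frac{(p_1-p_0)^2}{\bar p}\le\int|p_1-p_0|.
\end{equation}

Suppose that $J<\infty$. Since $\bbE Z=0$, Jensen's inequality gives $\bar p\ge e^{-\lambda^2\bbE Z^2/2}\varphi$. Moreover,
\[
\int\frac{(p_1-p_0)^2}\varphi=\iint e^{\lambda^2zz'}\nu(dz)\nu(dz')=\sum_{i>J}\frac{\lambda^{2i}}{i!}\Big(\int z^i\,d\nu\Big)^2\le C\lambda^{2J+2}.
\]
Thus $\calI(\lambda)\le Cc_0^{2J+2}\,t$.

Suppose that $J=\infty$, and let $\nu_\lambda$ be the image of $\nu$ under $z\mapsto\lambda z$. Its transform vanishes on $[-2\omega,2\omega]$ with $\omega=c/\lambda$. Hence $p_1-p_0=\nu_\lambda*(\varphi-\varphi*\vartheta_\omega)$. The second factor has transform $(1-\hat\vartheta(\xi/\omega))e^{-\xi^2/2}$, which vanishes for $|\xi|\le\omega$. By~\eqref{eq:L1} and~\eqref{eq:chi},
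\[
\calI(\lambda)\le Ce^{-c/\lambda^2}\le C(t/e)^{c/c_0^2}\le Ce^{-c/c_0^2}\,t
\]
once $c_0^2\le c$. In both cases, the claim follows by taking $c_0$ small.
\end{proof}

Since $v<\Gamma^{-2}$, we can fix $\epsilon_0\in(0,1/2)$ with $\sqrt{1-2\epsilon_0}\ge\Gamma\sqrt{v+\epsilon_0}+\epsilon_0$. The next lemma reduces the lower bound to showing that two posterior samples are nearly orthogonal.

\begin{lemma}\label{lem:reduce}
Let $\bx^*$ be random, and let $\bx^{**}$ be a conditionally independent copy of it given $(\bA,\by)$. Suppose that for some $s_0>0$:
\begin{enumerate}
\item[(i)] with probability at least $3/4$, $\|\bx^*\|_2^2\ge(1-\epsilon_0)s_0^2$ and $d(\bx^*)^2\le(v+\epsilon_0)s_0^2$;
\item[(ii)] $\bbE\langle\bx^*,\bx^{**}\rangle^2\le\epsilon_0^2s_0^4/16$.
\end{enumerate}
Then every estimator satisfies $\|\hat\bx-\bx^*\|_2\ge\Gamma d(\bx^*)+\epsilon_0s_0$ with probability at least $1/2$.
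\end{lemma}

\begin{proof}
Let $\bw=\hat\bx/\|\hat\bx\|_2$, or a fixed unit vector if $\hat\bx=\mathbf 0$. Then $\|\hat\bx-\bx^*\|_2^2\ge\|\bx^*\|_2^2-\langle\bw,\bx^*\rangle^2$. With $\mathbf V=\bbE[\bx^*(\bx^*)^T|\bA,\by]$, we have
\[
\bbE\langle\bw,\bx^*\rangle^2=\bbE\,\bw^T\mathbf V\bw\le\big(\bbE\|\mathbf V\|_F^2\big)^{1/2}=\big(\bbE\langle\bx^*,\bx^{**}\rangle^2\big)^{1/2}\le\epsilon_0s_0^2/4.
\]
By Markov's inequality, $\langle\bw,\bx^*\rangle^2\le\epsilon_0s_0^2$ with probability at least $3/4$. Combining this with (i) and the choice of $\epsilon_0$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:gen}
Any $M\le e^H$ vectors $\bx_1,\ldots,\bx_M\in\bbR^p$ of norm at most $\delta/2$ lie in the range of an $L$-Lipschitz map on $B_2^k(r)$.
\end{lemma}

\begin{proof}
By comparing volumes, a maximal $\frac\delta L$-separated subset of $B_2^k(r)$ has at least $(Lr/\delta)^k=e^H$ points. Choose $M$ of them, say $\bz_1,\ldots,\bz_M$, and set $G(\bz)=\sum_h(1-2L\|\bz-\bz_h\|_2/\delta)_+\bx_h$. The summands are $L$-Lipschitz and vanish outside disjoint open balls. Hence $G$ is $L$-Lipschitz, and $G(\bz_h)=\bx_h$.
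\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

{\em The instance.} For a small constant $c_0$, set
\begin{equation}\label{eq:scale}
s=c_0\min\{\delta,\sigma\Psi_J(H/n)\},\qquad\lambda=s/\sigma,\qquad f(t)=s\,g^{-1}(t/s).
\end{equation}
Then $f$ is smooth, $f'\in[l,u]$, and $f(sT)=sZ$. Let $b=\lfloor H\rfloor$, $n_0=\lfloor n/(2b)\rfloor$ and $m=bn_0$, so that $1\le n_0\le n/H$ and $n/4\le m\le n/2$. Take
\[
\bA=\begin{pmatrix}\sqrt n\,\mathbf I_m&\mathbf 0\\ \mathbf 0&\sqrt{n/(n-m)}\,\bA'\end{pmatrix},
\]
where $\bA'\in\bbR^{(n-m)\times(p-m)}$ has i.i.d.\ $\calN(0,1)$ entries. For $\bx=(\bx',\bx'')$, we have $\|\bA\bx\|_n^2=\|\bx'\|_2^2+\frac1{n-m}\|\bA'\bx''\|_2^2$. The JLE and spectral norm requirements thus follow from the standard ones for $\bA'$~\cite{vershynin}.

Split $[m]$ into $b$ blocks of size $n_0$, and give each block an independent copy of the label $B$. Given the labels, draw $Z_1,\ldots,Z_m$ independently, with $Z_i\sim\mu_{B(i)}$, where $B(i)$ is the label of the block containing $i$. Let $T_i=g(Z_i)$, and define
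\[
\bx^*=\frac s{\sqrt n}(T_1,\ldots,T_m,0,\ldots,0),\qquad\bx^\circ=\bbE[\bx^*\,|\,\text{labels}].
\]
The vector $\bx^\circ$ takes at most $2^b\le e^H$ values, each of norm at most $Cs\le\delta/2$ when $c_0$ is small. We choose $G$ by Lemma~\ref{lem:gen} so that $\calK$ contains all of them.

For $i\le m$, we observe $y_i=sZ_i+\eta_i$. The other observations and $\bA$ are independent of all variables associated with the blocks. We now verify the conditions of Lemma~\ref{lem:reduce} with $s_0=s\sqrt{m/n}\ge s/2$.

{\em Condition (i).} The quantities $\|\bx^*\|_2^2/s_0^2$ and $\|\bx^*-\bx^\circ\|_2^2/s_0^2$ have means $1$ and $v$. Each is an average of $b$ i.i.d.\ block terms with second moment at most $16\,\bbE T^4$. Chebyshev's inequality gives (i) when $H_0$ is large.

{\em Condition (ii).} The posterior factorizes over the blocks. Thus $\langle\bx^*,\bx^{**}\rangle/s_0^2$ is also an average of $b$ i.i.d.\ terms, each with second moment at most $\bbE T^4$. Its mean is $\bbE\hat T^2$, where $\hat T=\bbE[T_1|\by^{(1)}]$ and $\by^{(1)}$ consists of the observations in the block of index $1$. Hence
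\begin{equation}\label{eq:overlap}
s_0^{-4}\,\bbE\langle\bx^*,\bx^{**}\rangle^2\le(\bbE\hat T^2)^2+\bbE T^4/b.
\end{equation}

Let $P$ be the joint law of $(T_1,\by^{(1)})$, and let $Q$ be the product of its marginals. The function $T_1\hat T$ has mean $\bbE\hat T^2$ under $P$ and mean zero under $Q$. Its second moment is at most $\bbE T^4$ under either law. The Cauchy--Schwarz and Pinsker inequalities give
\begin{equation}\label{eq:pinsker}
(\bbE\hat T^2)^2\le2\,\bbE T^4\int|dP-dQ|\le C\sqrt{I(T_1;\by^{(1)})}.
\end{equation}
Given the label, the pairs $(T_i,y_i)$ in a block are independent. Using the capacity bound for the Gaussian channel, we obtain
\begin{equation}\label{eq:split}
I(T_1;\by^{(1)})\le I(B(1);\by^{(1)})+I(T_1;y_1|B(1))\le\frac nH\,\calI(\lambda)+\frac{\lambda^2\,\bbE Z^2}2.
\end{equation}
By Lemma~\ref{lem:info} with $t=H/n$, and since $\lambda\le c_0$, the right side tends to zero as $c_0\to0$, uniformly in $n,H,\delta,\sigma$. Thus (ii) holds for small $c_0$ and large $H_0$.

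Lemma~\ref{lem:reduce} gives~\eqref{eq:lower} with probability at least $1/2$ for the random signal. This signal is independent of $\bA$ and of the noise, so the same holds for at least one of its values. \qed

\section{Proof of Theorem~\ref{thm:noise} (Lower Bounds for Unknown Noise)}\label{app:noise}

Use the construction of Appendix~\ref{app:lower} with $s=c_0\min\{\delta,\sigma\}$, taking $J=1$ for the first claim and $J=2$ for the second. Both $\mu_0$ and $\mu_1$ are then bounded and have mean zero. We let the noise use the distribution of the opposite label. Given the labels, draw independently
\[
\eta_i=sZ_i'+\tfrac\sigma2\zeta_i,\qquad\zeta_i\sim\calN(0,1),\qquad Z_i'\sim\begin{cases}\mu_{1-B(i)},&i\le m,\\ \mu_0,&i>m.\end{cases}
\]
Conditionally on the labels and on $\bx^*$, these terms are independent and have mean zero. They satisfy $\|\eta_i\|_{\psi_2}\le Cs+\sigma/2\le\sigma$ for small $c_0$. When $J=2$, their variance is $s^2\bbE Z^2+\sigma^2/4$, whatever the labels.

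For $i\le m$, we have $y_i=s(Z_i+Z_i')+\frac\sigma2\zeta_i$, and $Z_i+Z_i'$ has law $\mu_0*\mu_1$ under either label. Hence $I(B(1);\by^{(1)})=0$. By data processing, $I(T_1;y_1|B(1))\le2s^2\bbE Z^2/\sigma^2\le Cc_0^2$. These two bounds replace~\eqref{eq:split}.

The blocks are still i.i.d., so condition (i),~\eqref{eq:overlap} and~\eqref{eq:pinsker} are unchanged, and Lemma~\ref{lem:reduce} applies. Its conclusion holds conditionally on some value of the labels and of $\bx^*$. This value specifies the required signal and noise distributions. \qed

\section{Proof of Theorem~\ref{thm:iid} (Lower Bounds for Sub-Gaussian Sensing Vectors)}\label{app:iid}

{\em The instance.} Take $s,\lambda,f$ from~\eqref{eq:scale}, and let $z_{\max}$ bound $|Z|$. We have $v<1$. We also have $v>0$, since otherwise $Z$ would be a function of $B$ with equal conditional means, and hence constant. Let $\bar t(B)=\bbE[T|B]$, and set
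\[
M=\lfloor e^H\rfloor,\qquad M'=\lceil\exp(5n\lambda^2z_{\max}^2)\rceil.
\]
Since $H\le n\Psi_J(H/n)^2$, the assumption on $p$ gives $p\ge M(M'+1)$ for small $c_0$ and large $H_0$.

To generate one row, draw independent copies $B_1,\ldots,B_M$ of $B$. Given these, draw $Z_{h,h'}\sim\mu_{B_h}$ independently for $(h,h')\in[M]\times[M']$. The row has coordinates
\[
a_h=\frac{\bar t(B_h)}{\sqrt{1-v}},\qquad a_{h,h'}=\frac{g(Z_{h,h'})-\bar t(B_h)}{\sqrt v},
\]
and its remaining coordinates are independent random signs. With the $a_h$ listed first, the coordinates form a martingale difference sequence, bounded by $C$ and with unit variances. The row is therefore isotropic, and the Azuma--Hoeffding inequality gives $\|\ba^T\bx\|_{\psi_2}\le C\|\bx\|_2$. A matrix of $n$ independent such rows meets the JLE and spectral norm requirements~\cite[Proposition~5.16 and Theorem~5.39]{vershynin}.

Let $\be_h$ and $\be_{h,h'}$ be the corresponding coordinate vectors. By Lemma~\ref{lem:gen}, choose $G$ so that $\calK$ contains $s\sqrt{1-v}\,\be_h$ for all $h\in[M]$. Draw $(U,U')$ uniformly from $[M]\times[M']$, independently of $\bA$, and set
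\[
\bx^*=s\big(\sqrt{1-v}\,\be_U+\sqrt v\,\be_{U,U'}\big).
\]
Then $f(\ba^T\bx^*)=sZ_{U,U'}$. Since $\|\bx^*\|_2=s$ and $d(\bx^*)\le s\sqrt v$, condition (i) of Lemma~\ref{lem:reduce} holds with $s_0=s$.

{\em Condition (ii).} Signals with different values of $U$ are orthogonal. Fano's inequality, applied to the index of the posterior sample $\bx^{**}$, therefore gives
\begin{equation}\label{eq:fano}
s^{-4}\,\bbE\langle\bx^*,\bx^{**}\rangle^2\le\frac{I(U;\bA,\by)+\log2}{\log M}.
\end{equation}
Let $\bB\in\{0,1\}^n$ collect the label $B_U$ from each row. It is a function of $(\bA,U)$, because $v<1$ implies $\bar t(0)\ne\bar t(1)$. The $n$ pairs formed by this label and the observation are i.i.d., so
\begin{equation}\label{eq:chain}
I(U;\bA,\by)=I(U;\by|\bA)\le I(\bA,U;\by)=n\,\calI(\lambda)+I(\bA,U;\by|\bB).
\end{equation}

We bound the last term by a soft-covering argument ({\em cf.}~\cite{wyner}). Given $(\bA,U)$, the density of $\by/\sigma$ is $\frac1{M'}\sum_{h'}Q_{h'}$, where $Q_{h'}$ is the product Gaussian density corresponding to $U'=h'$. Given $\bB$, the random densities $Q_{h'}$ are i.i.d., and their mean $\bar Q$ is the conditional density of $\by/\sigma$. Bounding the Kullback--Leibler divergence by the $\chi^2$-divergence, we obtain
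\[
I(\bA,U;\by|\bB)\le\frac1{M'}\,\bbE\int\frac{Q_1^2}{\bar Q}.
\]
The density $\bar Q$ is a product over the rows. Since $\mu_0$ and $\mu_1$ have mean zero, Jensen's inequality bounds each factor below by $e^{-\lambda^2z_{\max}^2/2}\varphi$. Also, $\int\varphi(y-\lambda z)^2/\varphi(y)\,dy=e^{\lambda^2z^2}$. Hence $\int Q_1^2/\bar Q\le\exp(\frac32n\lambda^2z_{\max}^2)\le M'$, and the last term of~\eqref{eq:chain} is at most $1$.

By Lemma~\ref{lem:info}, for any $\epsilon'>0$ and sufficiently small $c_0$, the right side of~\eqref{eq:fano} is at most $(\epsilon'H+2)/(H/2)$. This is at most $\epsilon_0^2/16$ for small $\epsilon'$ and large $H_0$. Lemma~\ref{lem:reduce} now gives~\eqref{eq:lower} for at least one value of $(U,U')$. \qed

\end{document}
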